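# Double-Logarithmic Limits on the Convergence of Gaussian Occupation Kernels, and a Hyperbolic Flow That Attains Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CLOCK method of Wells, Lahouel, Rielly and Jedynak represents a trajectory by its time-averaged occupation kernel. Under their hypotheses this converges to the embedding of an invariant measure $\mu$ at rate $O_{\mathbb P}(T^{-1/2})$, and on a limit cycle at rate $O(1/T)$. We ask how close a chaotic system can come to $1/T$ when the kernel is Gaussian and the initial condition is unrestricted. We prove two lower bounds for $C^1$ flows on a compact region. If $T^{-1/2}$ cannot be improved for initial conditions drawn from $\mu$, then no initial law has error $o_{\mathbb P}(\sqrt{\log\log T}/T)$. If $\mu$ gives polynomial mass to balls centered on its support, then every trajectory has error at least $(c-o(1))\log\log T/T$ at arbitrarily large times. The constant $c$ is explicit, and is positive when the support carries a second invariant measure. Both bounds, including $c$, are attained by specially constructed initial conditions on one hyperbolic attractor, an analytically embedded suspension of the cat map.

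## 1 Introduction

A trajectory of a flow $\Phi_t$ can be summarized by one element of a reproducing kernel Hilbert space $H$,
$$L_T(x)=\frac1T\int_0^T K(\cdot,\Phi_t x)\,dt .$$
Wells et al. [1] cluster time series using these elements. They show that $L_T$ converges to the kernel mean embedding $\hat\mu$ of a Sinai–Ruelle–Bowen (SRB) measure, and give conditions for the rate $O_{\mathbb P}(T^{-1/2})$. One condition requires the initial point to have an absolutely continuous asymptotic phase. We study how much faster convergence can be once that condition is dropped.

Earlier work on optimal rates falls into three groups. For independent samples, $n^{-1/2}$ is minimax [2, 3]. For freely selected points, vector balancing gives Gaussian-kernel error $(\log n)^{O(1)}/n$ [4]. For points that must form a chaotic orbit, the closest results concern normal numbers. Levin [5] constructed an orbit of the doubling map with discrepancy $O((\log n)^2/n)$. Levin and Volinsky [6] obtained $(\log n)^{O(1)}/n$ for hyperbolic integer matrices. By the Koksma–Hlawka inequality, this gives error $(\log T)^{O(1)}/T$ for the flow studied below, which is the best earlier bound we know. Lower bounds for discrepancy use indicator functions and do not carry over to the Gaussian kernel.

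We (1) prove a lower bound of order $\sqrt{\log\log T}/T$ for every initial law, (2) prove a lower bound of order $\log\log T/T$ for every trajectory, and (3) exhibit a hyperbolic attractor that attains both, the second with its exact constant. Each lower bound needs one hypothesis, stated in Section 2.2.

Bound (2) adapts an argument recorded by Hofer and Larcher [7]: a well-distributed orbit must approach a badly distributed one, and then follows it for some time. A finite analogue of the exact constant, for a single observable, is the theorem of Álvarez et al. [8] on binary de Bruijn sequences of minimum discrepancy. Our constructions use Beck's method for balancing infinite-dimensional vectors [9].

## 2 Method

### 2.1 Problem setup

As in [1], let $\Phi_t$ be the flow of a $C^1$ vector field on $\mathbb R^d$. Let $M$ be compact and forward invariant, and let $\mu$ be an invariant probability measure on $M$, with support $\Lambda$.

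Throughout, $K$ is a Gaussian kernel with fixed bandwidths. This covers both the uniscale and the multiscale kernel of [1]. Norms without a subscript are those of $H$.

### 2.2 Background

The embedding of a probability measure $\eta$ is $\hat\eta=\int K(\cdot,p)\,d\eta(p)$. The largest maximum mean discrepancy (MMD) between $\mu$ and an invariant measure on its support is
$$\Delta=\max\{\|\hat\eta-\hat\mu\| : \eta\text{ an invariant probability measure on }\Lambda\}.$$
Since $K$ is characteristic, $\Delta>0$ whenever $\Lambda$ carries a second invariant measure.

Fix $\lambda_+,\lambda_->0$ such that $|D\Phi_{\pm t}(p)|\le Ce^{\lambda_\pm t}$ for $p\in\Lambda$ and $t\ge0$. We use two hypotheses.

- **(N)** *Nondegeneracy.* For $\tilde X\sim\mu$, the quantity $\sqrt T\,\|L_T(\tilde X)-\hat\mu\|$ does not tend to zero in probability.
- **(M)** *Polynomial mass.* There is $D$ such that $\mu\{y:|y-p|<r\}\ge r^D$ for all $p\in\Lambda$ and all small $r$, uniformly in $p$.

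### 2.3 Limits on the rate of convergence

The following results are proved in Appendix A.

**Theorem A.1.** *Assume (N). There is no random initial condition $X\in M$ for which*
$$\|L_T(X)-\hat\mu\|=o_{\mathbb P}\big(\sqrt{\log\log T}/T\big).$$

**Theorem A.2.** *Assume (M). For every $x\in M$,*
$$\limsup_{T\to\infty}\frac{T\,\|L_T(x)-\hat\mu\|}{\log\log T}\ \ge\ \frac\Delta2\Big(\frac1{\lambda_+}+\frac1{\lambda_-}\Big).$$

**Proof sketch:** A polynomially small Gaussian MMD controls the trajectory down to distances that are a negative power of $\log T$. Orbits that close stay together for a time of order $\log\log T$. On that time scale the trajectory must reproduce the typical fluctuations of the attractor, and also its largest ones.

*Remark 2.1.* Hypothesis (N) holds whenever some function in $H$ satisfies a central limit theorem with positive variance. Hypothesis (M) holds for the SRB measure of a transitive hyperbolic attractor of a $C^2$ flow. Indeed, that measure is the Hölder image of a suspended Gibbs measure [11]. A ball of radius $r$ therefore contains the image of a cylinder of length $O(\log(1/r))$ times a time interval of length $r^{O(1)}$.

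## 3 An example

### 3.1 The system

Let $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ act on $\mathbb T^2$, with eigenvalues $e^{\pm\lambda}$, $\lambda>0$. Consider the flow $\partial_t$ on
$$(\mathbb T^2\times\mathbb R)\big/\big((x,t+1)\sim(Ax,t)\big).$$
This compact analytic manifold has an analytic embedding in some $\mathbb R^d$ [13]. Call the image $\Lambda$. It is parallelizable, so after adding coordinates it has a smooth tubular neighborhood $M\cong\Lambda\times\{|z|\le1\}$.

Extend the flow to $M$ by $\dot z=-\lambda z$, and cut off the vector field outside a larger neighborhood. Then $\Lambda$ is a hyperbolic attractor with SRB measure $\mu=dx\,dt$, and we may take $\lambda_\pm=\lambda$. Appendix B verifies (N), (M), and the hypotheses of the rate theorem of [1].

### 3.2 Attaining the limits

The following results are proved in Appendix D.

**Theorem D.1.** *For the system of Section 3.1 there is a random initial condition $X\in\Lambda$ such that*
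$$\mathbb E\|L_T(X)-\hat\mu\|^2\le C\,\frac{\log\log T}{T^2}\qquad(T\ge16).$$

**Theorem D.2.** *For the system of Section 3.1,*
$$\min_{x\in M}\ \limsup_{T\to\infty}\frac{T\,\|L_T(x)-\hat\mu\|}{\log\log T}=\frac\Delta\lambda .$$

**Proof sketch:** Up to time $T$, only frequencies below $k\asymp\log T$ matter. We assemble an orbit from pieces of length $O(\log k)$ and select them by vector balancing. A small adjustable drift cancels the errors made at the junctions. For the exact constant, half of each large excursion is cancelled before it occurs and half afterwards.

## 4 Discussion

### 4.1 Limitations

The results concern noise-free, continuously observed trajectories. The optimal initial conditions are exceptional: when the example is started from $\mu$, its error has order $T^{-1/2}$. The upper bounds are proved only for the system of Section 3.1. We do not verify (N) or (M) for the Lorenz systems used in [1].

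### 4.2 Conclusion

Under (N), no choice of initial law improves the rate theorem of [1] beyond $\sqrt{\log\log T}/T$, and the example reaches this rate. Along single trajectories of the example, the optimal constant is the largest MMD from the SRB measure divided by the Lyapunov exponent.

### 4.3 Future work

It would be interesting to know whether these rates are attained for every analytic Anosov flow, and what replaces $\Delta/\lambda$ when the expansion rate varies between orbits.

### AI Use Statement

This paper, including its proofs, was written by an AI model. The proofs have not been refereed or machine-checked.

## References

1. M. L. Wells, K. Lahouel, V. Rielly, B. Jedynak. The Clustering Occupation Kernel (CLOCK) method for time series arising from dynamical systems. arXiv:2610.33354, 2026.
2. I. Tolstikhin, B. Sriperumbudur, K. Muandet. Minimax estimation of kernel mean embeddings. *JMLR* 18, 2017.
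3. J. Cribeiro-Ramallo, F. Kalinke, Z. Szabó. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.
4. R. Dwivedi, L. Mackey. Kernel thinning. *JMLR* 25, 2024.
5. M. B. Levin. On the discrepancy estimate of normal numbers. *Acta Arith.* 88, 1999.
6. M. B. Levin, I. L. Volinsky. Discrepancy estimate of normal vectors (the case of hyperbolic matrices). *Unif. Distrib. Theory* 5, 2010.
7. R. Hofer, G. Larcher. The exact order of discrepancy for Levin's normal number in base 2. *J. Théor. Nombres Bordeaux* 35, 2023.
8. N. Álvarez, V. Becher, M. Mereb, I. Pajor, C. M. Soto. De Bruijn sequences with minimum discrepancy. arXiv:2407.17367, 2024.
9. J. Beck. A discrepancy problem: balancing infinite dimensional vectors. In *Number Theory – Diophantine Problems, Uniform Distribution and Applications*, Springer, 2017.
10. L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7, 1986.
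11. R. Bowen, D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.* 29, 1975.
12. D. Lind, K. Schmidt. Homoclinic points of algebraic $\mathbb Z^d$-actions. *J. Amer. Math. Soc.* 12, 1999.
13. C. B. Morrey. The analytic embedding of abstract real-analytic manifolds. *Ann. of Math.* 68, 1958.
14. I. Steinwart, A. Christmann. *Support Vector Machines*, Section 4.4. Springer, 2008.
15. H. Wendland. *Scattered Data Approximation*, Chapter 10. Cambridge, 2005.
16. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

# Supplementary Materials

## A Lower bounds

Write $S_T(x)=T(L_T(x)-\hat\mu)$, so that $S_{t+s}(x)=S_t(x)+S_s(\Phi_tx)$. After rescaling coordinates, $K(x,y)=e^{-|x-y|^2/2}$, and the feature map is 1-Lipschitz.

We use three standard facts about $H$ as a space of functions on $\mathbb R^d$ [14, 15]:

- The norm is $\|v\|^2=c_d\int|\mathcal Fv(\omega)|^2e^{|\omega|^2/2}d\omega$, where $\mathcal F$ is the Fourier transform.
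- For each $p$, the functions $(y-p)^\alpha e^{-|y-p|^2/2}/\sqrt{\alpha!}$ are orthonormal.
- The unit ball consists of entire functions that are uniformly bounded on compact subsets of $\mathbb C^d$.

**Lemma A.1.** *If $T$ is large and $\|S_T(x)\|\le\sqrt T$, then every 1-Lipschitz function $u$ on $M$ satisfies*
$$\Big|\frac1T\int_0^Tu(\Phi_tx)\,dt-\mu(u)\Big|\le C(\log T)^{-1/3}.$$

*Proof.* Subtract a constant and extend $u$ to a $C$-Lipschitz function supported in a fixed ball. Convolve it with a Schwartz approximate identity of width $\delta$ whose Fourier transform is supported in $|\omega|\le1/\delta$. The result $v$ satisfies $|u-v|\le C\delta$ and $\|v\|\le Ce^{C/\delta^2}$. The left side is therefore at most $C\delta+Ce^{C/\delta^2}T^{-1/2}$. Take $\delta=(\log T)^{-1/3}$. ∎

**Proof of Theorem A.1.** Put $h_n=\min(1,\|S_n\|/\sqrt n)$. By (N), $\mu(h_n)\ge c>0$ along some sequence of times $n\to\infty$. By Grönwall's inequality, $h_n$ is $e^{C_0n}$-Lipschitz on $M$ for some $C_0>0$.

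Define $T$ by $\log\log T=4C_0n$, so that this Lipschitz constant is $(\log T)^{1/4}$. Suppose that $\|S_t(X)\|=o_{\mathbb P}(\sqrt{\log\log t})$. Then Lemma A.1 applies with probability tending to one, and
$$\frac1T\int_0^T\mathbb E\,h_n(\Phi_tX)\,dt\ge c-o(1).$$
On the other hand, $h_n(\Phi_tX)=\min(1,\|S_{t+n}(X)-S_t(X)\|/\sqrt n)$. Its expectation tends to zero uniformly for $\sqrt T\le t\le T$, a contradiction. ∎

**Lemma A.2.** *Assume (M), fix $\varepsilon\in(0,1)$, and put $r=(\log T)^{-1+\varepsilon}$. If $T$ is large and $\sup_{t\le T}\|S_t(x)\|\le\sqrt T$, then for every $p\in\Lambda$ there is $t\in[T/3,2T/3]$ with $|\Phi_tx-p|<r$.*

*Proof.* Let $R_0=1+\operatorname{diam}M$ and let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$. Set
$$v(y)=\Big[\mathcal T_n\Big(1+\frac{r^2-|y-p|^2}{R_0^2}\Big)-1\Big]e^{-|y-p|^2/2}.$$
On $M$ we have $v\ge-2$, and $v\le0$ where $|y-p|\ge r$. Where $|y-p|<r/2$, the Chebyshev term is at least $\frac12e^{cnr}$. By (M), taking $n=\lceil Cr^{-1}\log(1/r)\rceil$ gives $\mu(v)\ge1$.

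The bracket is a polynomial in $y-p$ of degree $2n$, whose coefficients have absolute sum at most $C^n$. Since $n\log n=o(\log T)$,
$$\|v\|\le C^n\sqrt{(2n)!}=T^{o(1)}.$$
The average of $v(\Phi_tx)$ over $[T/3,2T/3]$ is thus at least $1-6\|v\|T^{-1/2}>0$. Hence $v(\Phi_tx)>0$ for some such $t$. ∎

**Proof of Theorem A.2.** Take $r$ as in Lemma A.2, and put $t_\pm=(1-\varepsilon)\log(1/r)/\lambda_\pm$. Define
$$I(p)=\int_{-t_-}^{t_+}\big(K(\cdot,\Phi_sp)-\hat\mu\big)\,ds .$$
If $\eta$ attains $\Delta$, then $\int I\,d\eta=(t_++t_-)(\hat\eta-\hat\mu)$. So some $p\in\Lambda$ has $\|I(p)\|\ge(t_++t_-)\Delta$.

Suppose that $\sup_{t\le T}\|S_t(x)\|\le\sqrt T$, and let $t$ be the time that Lemma A.2 gives for this $p$. For any $\delta>0$ there is a fixed $\tau$ with $|D\Phi_{\pm\tau}|\le e^{(\lambda_\pm+\delta)\tau}$ on a neighborhood of $\Lambda$. Iterating the mean value theorem, with $\delta$ small, gives
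$$|\Phi_{t+s}x-\Phi_sp|\le Cr^{\varepsilon/2}\qquad(-t_-\le s\le t_+).$$
Therefore $\|S_{t+t_+}(x)-S_{t-t_-}(x)\|\ge(t_++t_-)(\Delta-o(1))$, and
$$\sup_{t\le T}\|S_t(x)\|\ge(1-\varepsilon)^2\,\frac{\Delta-o(1)}2\Big(\frac1{\lambda_+}+\frac1{\lambda_-}\Big)\log\log T .$$
For large $T$ this also holds when the supremum exceeds $\sqrt T$. Since $\log\log T$ increases to infinity and $\varepsilon$ is arbitrary, the theorem follows. ∎

## B The system of Section 3.1

### B.1 Fourier reduction

Consider the frequencies
$$\xi=\alpha e+\beta Ae,\qquad e\in\{(1,0),(0,1)\},\quad \alpha\ge1,\ \beta\ge0\ \text{ integers}.$$
The eigenlines of $A$ cut the plane into four invariant sectors. Each pair $(e,Ae)$ is a basis of $\mathbb Z^2$ and bounds a fundamental domain in one sector. Hence every nonzero integer vector is uniquely of the form $\pm A^n\xi$. Also $|A^n\xi|\ge ce^{\lambda|n|}|\xi|$.

List the functions $\sqrt2\cos(2\pi\xi\cdot x)$ and $\sqrt2\sin(2\pi\xi\cdot x)$ as $\phi_1,\phi_2,\dots$ by increasing $\max(\alpha,\beta)$. The frequency $\xi_j$ of $\phi_j$ has $|\xi_j|\asymp\sqrt j$. The functions $\phi_j\circ A^n$, for $j\ge1$ and $n\in\mathbb Z$, form an orthonormal basis of the mean-zero functions.

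Identify $\mathbb T^2$ with the section $t=0$ of $\Lambda$. The function $S_1:\mathbb T^2\to H$ has mean zero. Because the embedding is analytic, the functions $\langle v,S_1\rangle$ with $\|v\|\le1$ extend holomorphically and boundedly to a common complex strip. Thus
$$S_1=\sum_{j,n}f_{j,n}\,\phi_j\circ A^n,\qquad\|f_{j,n}\|\le C\exp(-ce^{\lambda|n|}\sqrt j).$$

Put $g_j=\sum_nf_{j,n}$ and $G=\sum_jg_j\phi_j$. Orbit sums of $\phi_j\circ A^n$ and of $\phi_j$ differ by $O(|n|)$. So, uniformly in $x$ and $T$,
$$S_T(x)=\sum_{0\le n<T}G(A^nx)+O(1),\qquad\|g_j\|\le Ce^{-c\sqrt j}.\tag{1}$$

Let $\mathcal X$ be the sequence space with norm $\|\zeta\|_*=\sum_jj^{-2}|\zeta_j|$. The map $\Psi=(\phi_j)_j:\mathbb T^2\to\mathcal X$ is Lipschitz. The operator $\Gamma\zeta=\sum_j\zeta_jg_j$ is bounded from $\mathcal X$ to $H$, and $G=\Gamma\Psi$.

The set
$$\mathcal C=\Big\{\int\Psi\,d\eta:\ \eta\text{ an $A$-invariant probability measure}\Big\}$$
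is compact, convex and contains $0$. Invariant measures of the flow are suspensions of those of $A$, so $\Delta=\max_{\zeta\in\mathcal C}\|\Gamma\zeta\|$.

### B.2 Coding orbits by words

We use the linear shadowing formula as a coding; compare [12]. For $y\in(\mathbb T^2)^{\mathbb Z}$, let $u_i\in[-\frac12,\frac12)^2$ be the lift of $y_{i+1}-Ay_i$. With $P_u,P_s$ the unstable and stable projections, set
$$x_n(y)=y_n+\sum_{i\ge n}A^{n-i-1}P_uu_i-\sum_{i<n}A^{n-i-1}P_su_i .\tag{2}$$

A *word* is a finite sequence of *letters* in $\mathbb T^2$. For a word $B$, let $s(B)$ be the sum of $\Psi(x_n(y))$ over the positions of $B$, where $y$ is $B$ padded with zeros.

**Lemma B.1.**

1. *The sequence $x_n(y)$ is an orbit of $A$. If $p=(p_n)$ is an orbit, then $x_n(y+p)=x_n(y)+p_n$. In particular $x_n(p)=p_n$.*
2. *If $y$ and $y'$ agree within distance $u$ of $n$, then $|x_n(y)-x_n(y')|\le Ce^{-\lambda u}$. Hence, in any sequence containing $B$, the sum of $\Psi(x_n)$ over the positions of $B$ is $s(B)+O(1)$ in $\mathcal X$.*
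3. *If the letters are independent and uniform, then $x_n(y)$ is uniform.*
4. *Let $\phi=\sum v_j\phi_j$ be nonzero and Lipschitz, and let $x$ be uniform. Then $|\sum_{i<n}\phi(A^ix)|\ge c_\phi\sqrt n$ with probability at least $c_\phi>0$.*
5. *For each $\theta>0$ there is $c(\theta)>0$ such that a uniform word $B$ of large length $\ell$ satisfies $\mathbb P(\|s(B)\|_*>\theta\ell)\le e^{-c(\theta)\ell}$.*

*Proof.* Parts 1 and 2 follow directly from (2). For part 3, $y_n$ is uniform and independent of $(u_i)_i$, because $A$ is an automorphism.

By part 2, changing one letter changes the sums in parts 4 and 5 by $O(1)$. The change decays exponentially for letters outside the range of summation. So McDiarmid's inequality [16] applies.

In part 4 it gives a fourth moment $O(n^2)$, while the variance is $n\|\phi\|_{L^2}^2$. The claim follows from the Paley–Zygmund inequality. In part 5, combine it with $\mathbb E\|s(B)\|_*=O(\sqrt\ell)$, which follows from orthogonality. ∎

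### B.3 Verification of the hypotheses

Hypothesis (M) holds because $\mu$ is a smooth volume on $\Lambda$. A periodic orbit shows that $\Delta>0$, so $G\ne0$. Now (1) and Lemma B.1(4) give (N).

By orthogonality, $\mathbb E_\mu\|S_T\|^2=O(T)$, which is hypothesis (L) of [1]. Their hypothesis (K) holds for Gaussian kernels. Their asymptotic-phase assumption holds for every absolutely continuous law on $M$, with the projection to $\Lambda$ as the phase.

## C Balancing

The first lemma is essentially due to Beck [9], combined with the halving argument of [10]. We include a proof.

**Lemma C.1.** *Let $V_1,\dots,V_n$ be random vectors in $\mathbb R^m$ with $|V_a(j)|\le b_j$ everywhere, where $b_j>0$. One can choose a value $v_a$ of each $V_a$ so that*
$$\Big|\sum_{a\le n'}\big(v_a(j)-\mathbb EV_a(j)\big)\Big|\le Cj^{16}b_j\qquad(n'\le n,\ j\le m),$$
*with $C$ absolute.*

*Proof.* *Signs for integer vectors.* Take a finite list of vectors in $\{-1,0,1\}^{\mathbb N}$. Put $n_0=2^{10}$ and $n_{h+1}=n_h^2$.

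Process the list in order, placing each vector in pool $0$. Pool $h$ holds signed groups of at most $n_h$ vectors. When it holds $n_h$ groups, two distinct subcollections have the same sum in the first $\sqrt{n_h}$ coordinates, since
$$2^{n_h}>(2n_h^2+1)^{\sqrt{n_h}}.$$
Merge their signed difference into one group, which vanishes in those coordinates, and move it to pool $h+1$. At the end, give each remaining group the sign $+$.

Every initial part of the list is partitioned into the groups present at that moment. Later steps only reverse whole groups. Given $j$, let $h$ be least with $\sqrt{n_h}\ge j$. Only pools $0,\dots,h$ contribute to coordinate $j$, and they hold at most $2n_h^2\le Cj^8$ vectors. So all signed partial sums are $O(j^8)$ in coordinate $j$.

*Signs for real vectors.* For entries in $[-1,1]$, treat the $l$-th signed binary digit of coordinate $j$ as an integer coordinate with index at most $(j+l)^2$. The bound becomes $C\sum_l2^{-l}(j+l)^{16}=O(j^{16})$.

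*Selection.* Rescale so that $b_j=1$. For $p$ large, each $\mathbb EV_a$ is within $1/n$, in every coordinate, of an average of $2^p$ values of $V_a$.

Suppose $2^i$ values remain for each $a$. Pair them, list the half-differences in order of $a$, choose signs as above, and keep the indicated member of each pair. This changes the partial sums of the averages by $O(2^{-i}j^{16})$. Sum over $i=p,\dots,1$. ∎

Orbit sums are not exactly additive under concatenation, and the defects could accumulate. The next lemma removes them. From now on $k$ is large and
$$m=4k(k+1),$$
so that $\phi_1,\dots,\phi_m$ are the modes with $\alpha,\beta\le k$.

**Lemma C.2.** *Let $\mathcal O$ be a measurable space, whose elements we call cells. To each sequence $(\Omega_a)_{a\in\mathbb Z}$ of cells associate vectors $Y_a\in\mathbb R^m$, measurably and equivariantly under the shift. Assume:*

- *(F1) $|Y_a(j)|\le bj^2$, where $1\le b\le k$.*
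- *(F2) For every integer $u\ge1$, changing cells at distance greater than $u$ from $a$ changes each coordinate of $Y_a$ by at most $k^{-100u}$.*
- *(F3) There are a law $P_0$ and a convex family $\mathcal P$ of laws on $\mathcal O$ with the following property. Let $\gamma(P)=\mathbb E(Y_{-1}+Y_0+Y_1)$ for independent cells, where cell $0$ has law $P$ and all others have law $P_0$. Then $\sup_{P\in\mathcal P}v\cdot\gamma(P)\ge k^{-10}|v|_1$ for all $v\in\mathbb R^m$.*

*Then some sequence of cells satisfies, with $C$ absolute,*
$$\Big|\sum_{0\le a<n}Y_a(j)\Big|\le Cbj^{18}\qquad(n\ge0,\ j\le m).$$
*If $Q:\mathcal O\to[0,k]$ has mean at most $\bar Q$ under $P_0$ and under every $P\in\mathcal P$, we may also require $\limsup_n n^{-1}\sum_{0\le a<n}Q(\Omega_a)\le\bar Q+1$.*

*Proof.* The set $\gamma(\mathcal P)$ is convex, so by (F3) it contains the open cube $(-k^{-10},k^{-10})^m$.

Start with every cell equal to a default value. We choose the cells of nonnegative index in stages of $3n$ cells, where $n=k^{50}$. Let $Y_a^\circ$ be $Y_a$ computed with all cells other than $a-1,a,a+1$ reset to the default.

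Suppose the cells before $a_0$ have been chosen, and that $e=\sum_{0\le a<a_0}Y_a$ satisfies $|e(j)|\le C_1bj^{18}=O(k^{37})$. Choose $P\in\mathcal P$ with $\gamma(P)=-e/n$. Give the next $3n$ cells independent laws $P_0,P,P_0,P_0,P,P_0,\dots$.

We fix these cells in three rounds, one for each residue modulo 3. Consider the terms $Y_a^\circ$ that involve only new cells. Each involves exactly one cell of each residue. In a given round, the change in its conditional expectation is therefore a mean-zero function of a single cell.

For each cell of the round, add the at most three changes that depend on it. This gives a mean-zero vector bounded by $6bj^2$ in coordinate $j$. Choose the cells of the round by applying Lemma C.1 to these vectors. Partial sums indexed by cells differ from those indexed by $a$ in a bounded number of terms.

After three rounds, every partial sum of these $Y_a^\circ$ is within $O(bj^{18})$ of its original expectation. The terms at the two ends of the stage cost $O(bj^2)$. By (F2), replacing $Y^\circ$ by $Y$ costs $O(1)$ in total, as does the effect of new and later cells on the other earlier terms. Whatever the later cells are, we obtain
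$$\sum_{0\le a<a_0+3n'}Y_a(j)=\Big(1-\frac{n'}n\Big)e(j)+O(bj^{18})\qquad(0\le n'\le n).$$
The implied constant is absolute and does not depend on $C_1$. Taking $C_1$ equal to it and $n'=n$ closes the induction.

For the last assertion, append $Q(\Omega_a)$ to $Y^\circ_a$ as coordinate $m+1$ during the three rounds. Its error in each stage is $O(k^{37})=o(n)$. ∎

## D Upper bounds

Put $G_k=\sum_{j\le m}g_j\phi_j$. For a time horizon $T$, take $k=\lceil C\log T\rceil$ with $C$ so large that
$$\sum_{j>m}j^2\|g_j\|\le T^{-2}.\tag{3}$$
Then $\log k=\log\log T+O(1)$, and sums of $G$ and $G_k$ over at most $2T$ steps differ by $o(1)$.

### D.1 The mean-square rate

**Proposition D.1.** *For large $T$ there is a random $x\in\mathbb T^2$ such that $\mathbb E\|\sum_{i<n}G(A^ix)\|^2\le C\log\log T$ for all $n\le T$.*

*Proof.* Let $\ell=\lceil400\lambda^{-1}\log k\rceil$, and let $q$ be the largest power of two with $q^2\le\sqrt\ell$. List the points of $q^{-1}\mathbb Z^2/\mathbb Z^2$ in van der Corput order, starting at $0$. This means that, for each $2^h\le q$, the successive runs of $4^h$ points are cosets of $2^{-h}\mathbb Z^2/\mathbb Z^2$.

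A cell consists of a word $B$ of length $\ell$, a spare letter $z$, and a bit. The cell's word is the concatenation of the $q^2$ copies $(B_n+A^np)_{0\le n<\ell}$, with $p$ in the listed order. If the bit is 1, the middle letter of the first copy is replaced by $z$.

Concatenate the words of all cells. Let $Y_a$ consist of the first $m$ coordinates of the sum of $\Psi(x_n)$ over cell $a$. Let $\mathcal P$ be the set of all laws under which $(B,z)$ is uniform, and let $P_0\in\mathcal P$ have bit 0. Condition (F2) follows from Lemma B.1(2).

*Size of the sums.* Extend $B$ to any sequence $y$, and put $w=x_0(y)$. By Lemma B.1, the copy indexed by $p$ contributes
$$\sum_{n<\ell}\phi_j(A^n(w+p))+O(j^2)$$
to coordinate $j$, with or without the replacement. The same holds for initial parts of a copy. The errors total $O(j^2\sqrt\ell)$ over a cell.

Let $2^h$ be the least power of two exceeding $|\xi_j|$, so that $4^h\le Cj$. If $2^h\le q$, the main terms cancel exactly over each coset. If $2^h>q$, then both $q^2$ and $\sqrt\ell$ are $O(j)$, and the main terms total $O(q^2\ell)=O(j^2\sqrt\ell)$. So (F1) holds with $b=C\sqrt\ell$.

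In either case, an initial part of a cell contains $O(j)$ uncancelled copies. For uniform $B$ we may take $w$ uniform, and then each copy's main term has $L^2$ norm at most $\sqrt\ell$. Let $Q$ be the average of $\|\Gamma s(B')\|^2$ over the initial parts $B'$ of the cell's word. By Minkowski's inequality and (1), $Q$ has mean at most $C\ell$ under every law in $\mathcal P$. Also $Q\le C\ell^3\le k$.

*Condition (F3).* Normalize $|v|_1=1$ and put $\phi=\sum_{j\le m}v_j\phi_j$, which is $Ck$-Lipschitz. When all cells have law $P_0$, any $\ell$ consecutive letters are independent and uniform. Hence $|v\cdot\gamma(P_0)|\le k^{-90}$.

In a sequence of independent uniform letters, let $D$ be the total change in the terms $\phi(x_n)$, $n\in\mathbb Z$, when one letter is resampled. This variable is symmetric, and $|D|\le Ck$. The Efron–Stein inequality [16], applied to a sum of $n$ consecutive terms with $n\to\infty$, gives
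$$\mathbb ED^2\ge2\|\phi\|_{L^2}^2\ge2/m .$$
Thus $\mathbb E\max(D,0)\ge ck^{-3}$.

Let $D^\circ(B,z)$ be the same change for the middle letter of $B$ padded with zeros. By Lemma B.1(2), any other surroundings alter it by at most $k^{-90}$. Let $P$ set the bit to 1 exactly when $D^\circ>0$. Then $v\cdot\gamma(P)\ge ck^{-3}-O(k^{-90})$, which proves (F3).

Lemma C.2 now gives an orbit whose partial sums $\sigma_n$ of $G_k$ satisfy
$$\limsup_{n\to\infty}\frac1n\sum_{i<n}\|\sigma_i\|^2\le C\ell .$$
Start this orbit at a time chosen uniformly from a sufficiently long initial interval, and use (3). ∎

**Proof of Theorem D.1.** Concatenate the random orbit segments of Proposition D.1 with lengths $\lceil\exp\exp2^i\rceil$, for $i\ge i_0$. Pad the resulting sequence $y$ with zeros on the left, and put $X=x_0(y)$.

If $T$ falls in segment $i>i_0$, then $\log\log T\ge2^{i-1}$. By (1), Lemma B.1 and Minkowski's inequality,
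$$\big(\mathbb E\|S_T(X)\|^2\big)^{1/2}\le C\sum_{i'\le i}2^{i'/2}\le C\sqrt{\log\log T}.$$
Enlarging $C$ covers the first segment. ∎

### D.2 The exact pathwise constant

The next lemma edits a random sequence so that its large excursions are centered at the origin. The edits barely change the law of any window of $2N+1$ blocks. In this section, constants $C$ do not depend on $N$.

**Lemma D.1.** *Fix an integer $N\ge2$ and put $W=2N+1$. There are an integer $R\ge40W$ and $c_N>0$ such that the following holds for all large $\ell$.*

*There are i.i.d. random objects $\omega_i$, each including a uniform word $B_i$ of length $\ell$. There is a shift-equivariant rule producing words $\tilde B_i$ of length $\ell$ and vectors $Z_i\in\mathcal X$ from $\omega_{i-2R},\dots,\omega_{i+2R}$. Let $\tilde y$ be the concatenation of the $\tilde B_i$, and put*
$$r_i=\sum_{n\in\text{block }i}\Psi(x_n(\tilde y))-Z_{i+1}+Z_i .$$

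- *(a) For every input, $\|\Gamma Z_i\|\le(\Delta N+C)\ell$ and $\|Z_i\|_*\le CN\ell$. Among any $R$ consecutive indices, one has $Z_i=0$.*
- *(b) For every input, the sum of $\|r_i\|_*$ over any $R$ consecutive indices is at most $C\ell$.*
- *(c) For every interval $I$ of $W$ indices and every measurable $h\ge0$,*
$$\mathbb E\big[(h(B_I)+h(\tilde B_I))\,\mathbf 1\{\tilde B_I\ne B_I\}\big]\le e^{-c_N\ell}\,\mathbb Eh(B_I).$$

*Proof.* *Step 1: the cone generated by $\mathcal C$ is dense in $\mathcal X$.* Otherwise, the Hahn–Banach theorem gives a nonzero functional that is nonnegative on $\mathcal C$. Its composition with $\Psi$ is a nonzero Lipschitz function $\phi=\sum v_j\phi_j$.

Repeating a word periodically codes a periodic orbit, on which $\phi$ has nonnegative average. By Lemma B.1(2), all orbit sums of $\phi$ are therefore bounded below by a constant. They have mean zero, so they are bounded in $L^1$. This contradicts Lemma B.1(4).

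*Step 2: compensating words.* Let $\{\zeta_q\}$ be a finite $1/N$-net of $\mathcal C$. Limits of empirical measures of long orbit segments are invariant. So, for large $\ell$, we can assign to every word $B$ of length $\ell$ a *type* $q$ with $\|s(B)-\ell\zeta_q\|_*\le2\ell/N$.

By Step 1 and convexity, there are a common $t>0$ and points $\zeta_q'\in\mathcal C$ with $\|t\zeta_q'+\zeta_q/2\|_*\le1/N$.

For every large $n$ there is an orbit segment of length $n$ whose average of $\Psi$ is within $1/(Nt)$ of $\zeta_q'$. To get one, approximate $\zeta_q'$ using finitely many ergodic measures, concatenate typical segments, and apply (2). Now move each letter independently and uniformly within a small fixed radius. By (2), the average stays within $2/(Nt)$ of $\zeta_q'$. The resulting random word has density at most $e^{\kappa n}$, where $\kappa$ depends on $N$ but not on $n$.

Choose an integer $J\ge\max(20,2t)$ with
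$$W\kappa t/J\le c(1/N)/2,$$
where $c(\cdot)$ is from Lemma B.1(5). Put $R=(2J+2)W$. Call a word *quiet* if $\|s(B)\|_*\le\ell/R$, and *loud* if $\|s(B)\|_*>\ell/N$.

A *compensator* of type $q$ is a word of length $\ell$. It begins with the random word just described, with $n=\lfloor t\ell/J\rfloor$. The remainder is uniform, conditioned to be quiet. Its density is at most $2e^{\kappa t\ell/J}$. Since $R\asymp NJ$, every $B$ of type $q$ satisfies
$$\Big\|s(\text{compensator})+\frac{s(B)}{2J}\Big\|_*\le\frac{C\ell}R.\tag{4}$$

Let $\omega_i$ consist of the following independent words: $B_i$, a spare uniform word conditioned to be quiet, and one compensator of each type.

*Step 3: the rule.* Call a non-quiet block *kept* if no non-quiet block lies at a distance in $[W,R]$ from it. The *slots* of a kept loud block $j$ are $j\pm W,\dots,j\pm JW$. Make two kinds of replacement, each using the words stored at the index being replaced:

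- Replace each non-quiet block that is not kept by the spare word.
- Fill each slot of a kept loud block $j$ with the compensator of the type of $B_j$.

Two kept blocks are at distance less than $W$ or greater than $R$. It follows that distinct kept loud blocks have disjoint slots. Every slot originally holds a quiet word. So the rule is well defined.

Set
$$Z_i=\sum_{j\text{ kept and loud}}w(i-j)\,s(B_j),\qquad w(u)=\mathbf 1\{u>0\}-\frac{\#\{l:1\le|l|\le J,\ lW<u\}}{2J}.$$
Here $|w|\le\frac12$, and $w$ vanishes outside $(-JW,JW]$. The increment $Z_{i+1}-Z_i$ equals $s(B_j)$ at a kept loud block $j$. It equals $-s(B_j)/(2J)$ at each slot of $j$, and it is zero elsewhere.

*Step 4: (a) and (b).* At most $W$ blocks contribute to $Z_i$, and each has $\|\Gamma s(B_j)\|\le(\Delta+C/N)\ell$. This gives the bounds in (a).

Along a run of indices with $Z_i\ne0$, the separation of kept blocks forces every contributing block to lie at distance less than $W$ from the first one. The run therefore has fewer than $2JW+2W=R$ indices.

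By (4) and Lemma B.1(2), $\|r_i\|_*\le C\ell/R$ except at kept blocks that are not loud. At those, $\|r_i\|_*\le C\ell/N$. There are at most $W$ of them among $R$ consecutive indices. This proves (b).

*Step 5: (c).* If a block of $I$ is replaced, some non-quiet block lies at a distance in $[W,R]$ from it. That block is one of the $2R$ nearest blocks outside $I$, and these are independent of $(\omega_i)_{i\in I}$. The term with $h(B_I)$ is therefore at most $2Re^{-c(1/R)\ell}\,\mathbb Eh(B_I)$.

For the term with $h(\tilde B_I)$, sum over the patterns specifying which component of $\omega_i$ is used at each $i\in I$. The number of patterns does not depend on $\ell$.

A pattern with a replacement but no compensator specifies a word of density at most $2^W$, and requires a non-quiet block outside $I$. A pattern with a compensator specifies a word of density at most $2^We^{c(1/N)\ell/2}$, and requires a loud block outside $I$. By independence, each pattern contributes at most
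$$2^{W+1}R\,\big(e^{-c(1/R)\ell}+e^{-c(1/N)\ell/2}\big)\,\mathbb Eh(B_I).$$
This proves (c). ∎

**Proposition D.2.** *For each $\varepsilon>0$ and all large $T$, there is an orbit segment of $A$ with length in $[T,2T]$ and the following properties. Every partial sum of $G$ has norm at most $(\Delta/\lambda+\varepsilon)\log\log T$. The total sum has norm at most $\varepsilon\log\log T$.*

*Proof.* Fix a large $N$, and apply Lemma D.1 with
$$\ell=\Big\lceil\frac{(1+1/N)\log k}{\lambda N}\Big\rceil .$$
A cell consists of $4R$ consecutive $\omega_i$. Let $P_0$ be their product law, and let $\mathcal P$ be the set of all laws on cells. Let $Y_a$ consist of the first $m$ coordinates of $\sum_{i\in\text{cell }a}r_i$.

Part (b) gives (F1) with $b=C\ell$. The rule has range $2R$, and $e^{-2\lambda R\ell}\le k^{-160}$. So Lemma B.1(2) gives (F2).

It remains to check (F3). Let $\phi=\sum_{j\le m}v_j\phi_j$. Write $x_n$ and $\tilde x_n$ for the orbits coded by the original and the edited words. Expectations below are taken with all cells of law $P_0$.

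*The edits have little effect on $\phi$.* Let $I$ be the $W$ blocks centered on the block containing $n$. They determine $x_n$ up to
$$\rho=Ce^{-\lambda N\ell}\le Ck^{-1-1/N}.$$
Put $\operatorname{osc}(x)=\sup_{|z|\le2\rho}|\phi(x+z)-\phi(x)|$. The frequencies of $\phi$ are $O(k)$, so $\phi=\phi*k^2\chi(k\,\cdot)$ for a fixed Schwartz function $\chi$. Taking differences inside this convolution gives
$$\|\operatorname{osc}\|_{L^1}\le Ck\rho\,\|\phi\|_{L^1}\le Ck^{-1/N}\|\phi\|_{L^1}.$$

Let $h(B_I)$ be the supremum of $|\phi|$ within distance $\rho$ of the point coded at position $n$ by $B_I$ padded with zeros. Then $h(B_I)\le|\phi(x_n)|+\operatorname{osc}(x_n)$, so $\mathbb Eh(B_I)\le2\|\phi\|_{L^1}$.

The difference $|\phi(\tilde x_n)-\phi(x_n)|$ is at most $\operatorname{osc}(x_n)$ when $\tilde B_I=B_I$. Otherwise it is at most $h(B_I)+h(\tilde B_I)$. Part (c) therefore gives $c_N'>0$ such that
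$$\mathbb E|\phi(\tilde x_n)-\phi(x_n)|\le k^{-c_N'}\|\phi\|_{L^1}.\tag{5}$$

*Reweighting one cell has a larger effect.* Let $\Pi$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_m$. Its kernel is a sum of four terms, each a product of two shifted Dirichlet kernels in coordinates dual to a basis $(e,Ae)$. So $\Pi$ has norm at most $C\log^2k$ on $L^\infty$.

Put $\psi=\Pi(\operatorname{sign}\phi)/(C\log^2k)$, so that $|\psi|\le1$. Let $n_0$ be the middle position of cell $0$, and set
$$\tau=\mathbb E[\psi(x_{n_0})\mid\Omega_0].$$
Then $\mathbb E\tau=0$ and $|\tau|\le1$. By Bernstein's inequality $\psi$ is $Ck$-Lipschitz, so $|\tau-\psi(x_{n_0})|\le1/k$. Take $P=(1+\tau)P_0$.

In $Y_{-1}+Y_0+Y_1$, the $Z$ terms telescope. The two that remain have the same law and are independent of cell $0$, so their expectations cancel. Let $n$ run over the $12R\ell$ positions of the three cells. By (5),
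$$v\cdot\gamma(P)=\sum_n\mathbb E\big[(1+\tau)\phi(\tilde x_n)\big]=\sum_n\mathbb E\big[(1+\psi(x_{n_0}))\phi(x_n)\big]+o\Big(\frac{\|\phi\|_{L^1}}{\log^2k}\Big),$$
uniformly in $v$. By orthogonality, the last sum equals $\int\psi\phi=\|\phi\|_{L^1}/(C\log^2k)$. Since $\|\phi\|_{L^1}\ge|v|_1/(\sqrt2m)$, condition (F3) follows.

*Conclusion.* Take the sequence of cells given by Lemma C.2. By (a), we can begin and end an orbit segment at block boundaries where $Z=0$, with length in $[T,2T]$.

Consider a partial sum of $\Psi$ along this segment that ends in block $i$. By Lemma C.2 and (b), its coordinate $j\le m$ differs from $Z_i(j)$ by at most $C\ell j^{18}$. By (1), (3) and (a), every partial sum of $G$ has norm at most
$$(\Delta N+C)\ell=\big(\Delta/\lambda+O(1/N)+o(1)\big)\log\log T .$$
The total sum has norm at most $C\ell=O(1/N)\log\log T$. Taking $N$ large finishes the proof. ∎

**Proof of Theorem D.2.** Theorem A.2 gives the lower bound for every $x\in M$.

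For the upper bound, choose a nonincreasing function $\varepsilon(u)\to0$, with $\varepsilon(u)\ge1/u$, such that Proposition D.2 holds with $T=\exp\exp u$ and $\varepsilon=\varepsilon(u)$ for all $u\ge u_0$. Define
$$u_{i+1}=u_i\big(1+\sqrt{\varepsilon(u_i)}\big).$$
Then $u_i\to\infty$ and $u_{i+1}/u_i\to1$. Concatenate the corresponding segments, pad with zeros on the left, and let $x=x_0(y)$.

The segments before the $i$-th, together with their junctions, contribute at most
$$C\sum_{i'<i}\varepsilon(u_{i'})u_{i'}=C\sum_{i'<i}\sqrt{\varepsilon(u_{i'})}\,(u_{i'+1}-u_{i'})=o(u_i).$$
If $T$ falls in segment $i$, then $\log\log T\ge u_{i-1}=(1-o(1))u_i$. By (1),
$$\|S_T(x)\|\le\big(\Delta/\lambda+o(1)\big)\log\log T .\qquad∎$$
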